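# Completeness Criteria for First-Order Subjective Conditional Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman, Halpern, and Koller gave an axiom system for first-order subjective conditional logic and stated that it is complete for qualitative plausibility structures and, with one more axiom, for $\epsilon$-semantics. We show that the system is incomplete, and that a weak form of the Barcan formula makes it strongly complete for qualitative plausibility structures over any vocabulary. We then determine which sequences of countably additive probability measures can be fixed in advance without losing completeness. The corrected system for $\epsilon$-semantics is complete for a class of sequences exactly when one member has two properties: its worlds are covered by countably many null sets, and it has arbitrarily long chains of non-null sets, each negligible in comparison with the one before. Every consistent countable theory then has a model on that one member. The criterion also holds for super-polynomial convergence, and tosses of a fair coin satisfy it. We give a corresponding criterion for normal qualitative plausibility spaces on $\sigma$-algebras with the countable chain condition, and we axiomatize the conditional given by natural density.

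## 1 Introduction

Conditional logic gives a formal account of statements such as "if $\varphi$, then typically $\psi$", written $\varphi\to\psi$. One of its most concrete interpretations is $\epsilon$-semantics [Adams 1975; Goldszmidt, Morris, and Pearl 1993]. Here we have a sequence of probability measures, and $\varphi\to\psi$ holds if $\Pr_n(\psi\mid\varphi)$ tends to 1. With quantifiers, this semantics can describe a lottery in which someone typically wins, although each individual typically loses.

Friedman, Halpern, and Koller [1998], henceforth FHK, studied the first-order language using the more general notion of a plausibility measure. Their main theorem (Theorem 4.1) states that the KLM properties [Kraus, Lehmann, and Magidor 1990], with standard modal and quantifier axioms, are complete for qualitative plausibility structures. Their Theorem 5.2 is the corresponding statement for $\epsilon$-semantics. Halpern [2008, Theorem 3.2] extended the latter to background theories and to super-polynomial convergence, in order to reason about security protocols.

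In all of these statements, the measures may be chosen to suit the formula being satisfied. In applications the measures are often given. For example, $\Pr_n$ may describe $n$ tosses of a fair coin. Do the same axioms suffice then? For propositional default entailment, Friedman and Halpern [2001] answered questions of this kind by showing that a condition called *richness* is necessary and sufficient for completeness. In this paper we find such conditions for the full first-order subjective language.

We must first correct the axioms. The valid scheme

$$\forall x\,N\varphi\Rightarrow N\forall x\,N\varphi,$$

where $N\varphi$ says that $\neg\varphi$ is null, is not derivable in the system of FHK or in that of Halpern. Thus the three completeness theorems just cited fail as stated. We prove that this scheme is all that is missing, even for infinite theories in uncountable vocabularies when arbitrary qualitative plausibility structures are allowed.

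Our main result is that the corrected system for $\epsilon$-semantics is complete for a class of sequences of countably additive measures if and only if one short sentence about lotteries is satisfiable in the class. This happens exactly when some member has the two properties described in the abstract. That member then carries a model of every consistent countable theory. In particular, for countable vocabularies we can replace the class of all structures by the structures on the single space of coin tosses.

Completeness for a single space is a familiar theme elsewhere. Kremer [2014] proved it for quantified S4 on the rational line, and Marti [2023] for propositional conditional logic under a convexity semantics in the plane. We use the customary method of pulling a model back along a map. The main work is to construct the map when the given measures have overlapping or infinite supports.

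Sections 2 and 3 describe the semantics. Section 4 gives the counterexample and the corrected completeness theorem. Section 5 treats probability sequences, and Section 6 treats more general plausibility spaces. Section 7 discusses the scope of the results. The longer proofs are in the appendix.

## 2 Plausibility spaces and probability sequences

A *plausibility space* consists of a nonempty set $W$, an algebra $\mathcal F$ of subsets of $W$, and a monotone map $\mathrm{Pl}$ from $\mathcal F$ to a partial order with least element $\bot=\mathrm{Pl}(\emptyset)$ and greatest element $\mathrm{Pl}(W)$. It is *qualitative* if it satisfies two conditions:

- If $A,B,C$ are pairwise disjoint, $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$, and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.
- If $\mathrm{Pl}(A)=\mathrm{Pl}(B)=\bot$, then $\mathrm{Pl}(A\cup B)=\bot$.

We write $A\to B$ if $\mathrm{Pl}(A)=\bot$ or $\mathrm{Pl}(A\cap B)>\mathrm{Pl}(A\setminus B)$.

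Only this relation matters to the logic. A *conditional space* is a triple $(W,\mathcal F,\to)$ satisfying the KLM properties:

- **REF.** $A\to A$.
- **RW.** If $A\to B$ and $B\subseteq C$, then $A\to C$.
- **AND.** If $A\to B$ and $A\to C$, then $A\to B\cap C$.
- **OR.** If $A\to C$ and $B\to C$, then $A\cup B\to C$.
- **CM.** If $A\to B$ and $A\to C$, then $A\cap B\to C$.

Friedman and Halpern [2001, Lemma 4.1 and Section 5] show that every qualitative plausibility space induces a conditional space, and that every conditional space arises in this way, by taking $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$ iff $A\cup B\to B$. We therefore work with conditional spaces.

A set $A\in\mathcal F$ is *null* if $A\to\emptyset$. A space is *normal* if $W$ is not null. A *frame* is a normal conditional space whose algebra is a $\sigma$-algebra. The following facts are standard.

**Lemma 2.1:** *Within $\mathcal F$, subsets and finite unions of null sets are null. Changing $A$ or $B$ on a null set does not affect whether $A\to B$.*

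**Proof:** If $Z$ is null and $Z'\subseteq Z$, then $Z\to Z'$ by RW, so $Z'\to\emptyset$ by CM. Unions are handled by OR. For null $Z$ we have $A\cap Z\to C$ for every $C$, so OR gives $A\to W\setminus Z$. Hence $A\to B$ is equivalent to $A\setminus Z\to B$ by CM and OR, and to $A\to B\setminus Z$ by AND and RW. ∎

We treat different rates of convergence together. A *scale* is a sequence of functions $r_1,r_2,\ldots:\mathbb N\longrightarrow[4,\infty)$ with $r_{i+1}\ge 2r_i$. A scale and a sequence $(\Pr_n)$ of countably additive probability measures on $(W,\mathcal F)$ determine a *probabilistic frame*, in which

$$A\to B\quad\text{iff}\quad\text{for every } i,\ \ \Pr\nolimits_n(A\setminus B)\le \Pr\nolimits_n(A)/r_i(n)\ \text{ for all large } n.$$

REF and RW are immediate. In each of AND, OR, and CM the relative error at most doubles, so these hold as well. The scale $r_i(n)=4^i$ gives $\epsilon$-semantics, and $r_i(n)=(n+4)^i$ gives Halpern's super-polynomial semantics. For any scale, $A$ is null iff $\Pr_n(A)=0$ for all but finitely many $n$.

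A frame has the *countable chain condition* if every family of pairwise disjoint non-null sets is countable. Every frame with countably many worlds has it. So does every probabilistic frame, since each $\Pr_n$ is positive on only countably many members of a disjoint family.

## 3 The first-order language

Formulas over a vocabulary $\Phi$ of predicate and function symbols are built from atomic formulas, including equations, using the Boolean connectives, the quantifiers, and $\to$. Material implication is written $\Rightarrow$. We abbreviate $\neg\varphi\to\mathit{false}$ by $N\varphi$, and $\neg N\neg\varphi$ by $\Diamond\varphi$.

A *structure* on a conditional space $(W,\mathcal F,\to)$ has a nonempty domain $D$ and, for each $w\in W$, an interpretation $\pi(w)$ of $\Phi$ over $D$. Thus a constant may denote different individuals in different worlds. Let $[\![\varphi]\!]_v$ be the set of worlds where $\varphi$ holds under the valuation $v$. The first-order clauses are the usual ones, and $\varphi\to\psi$ holds iff $[\![\varphi]\!]_v\to[\![\psi]\!]_v$. All sets $[\![\varphi]\!]_v$ must belong to $\mathcal F$. By the correspondence in Section 2, this is the semantics that FHK give using subjective qualitative plausibility structures.

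## 4 Axiomatizing the logic

Let $\mathbf C$ be the following system.

- **C0.** Instances of propositional tautologies.
- **C1.** $\varphi\to\varphi$.
- **C2.** $(\varphi\to\psi)\wedge(\varphi\to\chi)\Rightarrow(\varphi\to\psi\wedge\chi)$.
- **C3.** $(\varphi\to\chi)\wedge(\psi\to\chi)\Rightarrow(\varphi\vee\psi\to\chi)$.
- **C4.** $(\varphi\to\psi)\wedge(\varphi\to\chi)\Rightarrow(\varphi\wedge\psi\to\chi)$.
- **C5.** $\chi\Rightarrow N\chi$ and $\neg\chi\Rightarrow N\neg\chi$, for $\chi$ of the form $\varphi\to\psi$.
- **F1.** $\forall x\varphi\Rightarrow\varphi[x/t]$, where no variable of $t$ is captured, and $t$ is a variable if $\varphi$ contains $\to$.
- **F2.** $\forall x(\varphi\Rightarrow\psi)\Rightarrow(\forall x\varphi\Rightarrow\forall x\psi)$.
- **F3.** $\varphi\Rightarrow\forall x\varphi$, if $x$ is not free in $\varphi$.
- **F4.** $x=x$.
- **F5.** $x=y\Rightarrow(\varphi\Rightarrow\varphi')$, where $\varphi$ contains no quantifier or $\to$, and $\varphi'$ replaces some occurrences of $x$ by $y$.
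- **F6, F7.** $x=y\Rightarrow N(x=y)$ and $x\ne y\Rightarrow N(x\ne y)$.
- **Rules.** Modus ponens; generalization; from $\varphi\Leftrightarrow\varphi'$ infer $(\varphi\to\psi)\Leftrightarrow(\varphi'\to\psi)$ (R1); from $\psi\Rightarrow\psi'$ infer $(\varphi\to\psi)\Rightarrow(\varphi\to\psi')$ (R2).

This is FHK's system $\mathbf C^{subj}$, with generalization made an explicit rule, as in [Halpern 2008]. For $\epsilon$-semantics they add

- **C7.** $\neg(\mathit{true}\to\mathit{false})$.

Now consider the following weakening of the Barcan formula $\forall xN\varphi\Rightarrow N\forall x\varphi$:

- **WB.** $\forall xN\varphi\Rightarrow N\forall xN\varphi$.

**Proposition 4.1:** *WB is valid in all structures. For every vocabulary, some instance of it is not provable in $\mathbf C+\mathrm{C7}$.*

**Proof:** The truth of $\forall xN\varphi$ does not depend on the world. If it is true, its negation defines the empty set, so WB is valid.

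For unprovability we use the familiar device of an expanding domain [Hughes and Cresswell 1996]. Take a world $w_0$ with domain $\{a\}$ and a world $w_1$ with domain $\{a,b\}$, and interpret $\Phi$ arbitrarily in each. At each world, valuations and quantifiers range over that world's domain. At either world, let $\varphi\to\psi$ be true under $v$ iff $\varphi\Rightarrow\psi$ is true at $w_1$ under $v$. Then $N\varphi$ says that $\varphi$ is true at $w_1$.

Every axiom is true at both worlds under all their valuations. Indeed, C1–C5 and C7 reduce to tautologies evaluated at $w_1$, and F1–F7 hold for the usual reasons. The rules preserve this property.

Let $\varphi$ be $x=y$, with $v(y)=a$. Then $\forall xN\varphi$ is true at $w_0$ and false at $w_1$, so WB fails at $w_0$. ∎

Equality is not essential here: we could take $\varphi$ to be $P(x)$, where $P$ holds only of $a$. The same interpretation satisfies the axioms of [Halpern 2008] with empty background theory, so that system is incomplete too.

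The gap in the original argument is the claim that the canonical plausibility measure is well defined. This requires a world containing $\varphi$ whenever $\Diamond\varphi$ holds, with all existential witnesses drawn from the domain already chosen. The propositional argument does not supply those witnesses.

Let $\mathbf C^+=\mathbf C+\mathrm{WB}$. For a set $\Lambda$ of sentences, $\mathbf C^++\Lambda$ has the members of $\Lambda$ as further axioms. A set is *consistent* with a system if the system refutes no finite conjunction of its members.

**Theorem 4.2:** *Let $\Gamma$ and $\Lambda$ be sets of sentences over any vocabulary $\Phi$. Then $\Gamma$ is consistent with $\mathbf C^++\Lambda$ iff some structure satisfies $\Lambda$ at every world and $\Gamma$ at some world. Its domain, set of worlds, and algebra can be taken to have size at most $|\Phi|+\aleph_0$.*

**Proof:** We regard conditionals as predicates shared by all worlds, and use Robinson's joint consistency theorem to place the worlds on a common domain. The appendix has the full argument. ∎

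## 5 Completeness for given probability sequences

The system $\mathbf C^++\mathrm{C7}$ is sound for all frames. We call it *complete for a class $\mathcal K$ of frames* if it proves every sentence valid in all structures on members of $\mathcal K$. In this definition the vocabulary is countable, with infinitely many symbols of each kind and arity.

A single frame may do much more. We call a frame $F$ *universal* if the following holds for every countable vocabulary and all sets $\Gamma,\Lambda$ of sentences: if $\Gamma$ is consistent with $\mathbf C^++\mathrm{C7}+\Lambda$, then some structure on $F$ with a countable domain satisfies $\Lambda$ everywhere and $\Gamma$ somewhere.

Our criterion uses two properties.

- A frame is *dispersed* if $W$ is a countable union of null sets.
- A frame is *deep* if, for every $m$, there are pairwise disjoint non-null sets $X_1,\ldots,X_m$ with $X_l\cup X_{l+1}\to X_l$ for $l<m$.

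Depth is the version for a single frame of Friedman and Halpern's richness condition. Dispersion is the additional requirement created by the quantifiers.

Let $c$ and $e$ be constants, and let $\Theta$ be the conjunction of

$$\forall x\,N(c\ne x),\tag{1}$$

$$\forall x\,\Diamond(e=x),\tag{2}$$

$$\forall x\exists y\,\bigl(y\ne x\wedge((e=x\vee e=y)\to e=x)\bigr).\tag{3}$$

We can think of $c$ and $e$ as the winners of two lotteries. In the first, each individual's winning is a null event. In the second, everyone can win, and for each individual there is another who is far less likely to win.

**Theorem 5.1:** *For a class $\mathcal K$ of probabilistic frames, the following are equivalent:*

*(a) $\mathbf C^++\mathrm{C7}$ is complete for $\mathcal K$;*

*(b) $\Theta$ is satisfiable on a member of $\mathcal K$;*

*(c) some member of $\mathcal K$ is dispersed and deep;*

*(d) some member of $\mathcal K$ is universal.*

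**Proof:** The main implication is from (c) to (d). We divide the worlds into countably many null regions and use each to imitate a finite part of the model from Theorem 4.2. The details are in the appendix. ∎

Taking $\mathcal K$ to be a singleton, we see that a probabilistic frame is universal iff it is dispersed and deep. We also see that whenever completeness fails for a class of probabilistic frames, the same unprovable sentence $\neg\Theta$ is valid in that class.

The *coin frame* has the finite binary strings as worlds, with $\Pr_n$ uniform on the strings of length $n$. Here and in the other countable examples, all sets are measurable.

**Corollary 5.2:** *The coin frame is universal, under both $\epsilon$-semantics and super-polynomial semantics.*

**Proof:** We satisfy $\Theta$ with domain $\mathbb N$. At a string of length $n\ge1$ with exactly $z$ leading zeros, let $c=n$ and $e=\lfloor z/b\rfloor$, where $b=\lceil\sqrt n\rceil$. At the empty string let $c=e=0$. Then (1) holds. For fixed $l$ and large $n$,

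$$\Pr\nolimits_n(e=l)=2^{-lb}(1-2^{-b}).$$

This gives (2). It also gives (3), with $y=x+1$, since $2^{-b}$ is eventually below every inverse polynomial. ∎

**Example 5.3:** Under $\epsilon$-semantics, suppose that $W$ is countable and the measures have pairwise disjoint supports $S_n$. Then the frame is universal iff $\limsup|S_n|=\infty$, whatever the individual probabilities are.

To see this, note that every world is null, so the frame is dispersed. A chain of length $m$ forces $|S_n|\ge m$ infinitely often. Conversely, suppose that $\limsup|S_n|=\infty$, and fix $m$. For each $r\ge2$, choose a different support with at least $r^m$ points. List $r^m$ of them in order of decreasing probability, and put the first $r^{m-1}$ into $X_1$, the next $r^{m-2}$ into $X_2$, and so on. On this support $\Pr_n(X_{l+1})\le\Pr_n(X_l)/r$, so the sets form a chain of length $m$. ∎

**Example 5.4:** Neither property implies the other. Use $\epsilon$-semantics on the positive integers. If $\Pr_n(i)$ is proportional to $(n+2)^{-i}$, the frame is deep, but only $\emptyset$ is null. If $\Pr_n(i)=2^{n-i}$ for $i>n$, the frame is dispersed. It is not deep, since every non-null set has probability at least $1/2$ infinitely often. ∎

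One natural frame that is not dispersed is the *density frame*. Here $W=\mathbb N$, $\Pr_n$ is uniform on $\{0,\ldots,n\}$, and we use $\epsilon$-semantics. For nonempty $A$, the relation $A\to B$ says that $B$ has relative density 1 in $A$. Only $\emptyset$ is null, so the frame validates

- **T.** $N\varphi\Rightarrow\varphi$.

For this frame, T is the only addition that the original system needs.

**Theorem 5.5:** *Let $\Gamma$ and $\Lambda$ be sets of sentences over a countable vocabulary. Then $\Gamma$ is consistent with $\mathbf C+\mathrm T+\Lambda$ iff some structure on the density frame satisfies $\Lambda$ everywhere and $\Gamma$ somewhere.*

**Proof:** This is proved in the appendix. ∎

## 6 Completeness for other plausibility spaces

For general frames, dispersion and depth are not enough. Suppose that we take limits in the coin frame along a nonprincipal ultrafilter. Then $\Theta$ remains satisfiable, but the frame validates rational monotonicity,

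$$(\varphi\to\psi)\wedge\neg(\varphi\to\neg\chi)\Rightarrow(\varphi\wedge\chi\to\psi).$$

This scheme fails in some finite preferential structures, and so is unprovable. We need to replace the chains by a richer configuration.

Let $\Omega=(\{0,1\}^{\mathbb N})^3$. For binary strings $s,t,z$ of length $k$, the *$k$-cell* $[s,t,z]$ consists of the triples whose components begin with $s$, $t$, and $z$. We call $s$ its *column* and $t$ its *level*, and we order levels lexicographically. Let $\mathcal E$ be the algebra of finite unions of cells.

For unions $E,E'$ of $k$-cells, put $E\to E'$ if, in each column that $E$ meets, all the cells of $E$ on the least level that $E$ occupies there lie in $E'$. This does not depend on $k$, since on passing to $k+1$ a least level $t$ becomes $t0$. For each $k$ it is the conditional of a finite preferential structure, so the KLM properties hold. Thus $(\Omega,\mathcal E,\to)$ is a normal conditional space.

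A frame *contains $\mathcal E$* if there is a Boolean homomorphism $H:\mathcal E\longrightarrow\mathcal F$ such that $E\to E'$ iff $H(E)\to H(E')$.

**Theorem 6.1:** *There is a sentence $\Psi$ such that, for every class $\mathcal K$ of frames with the countable chain condition, the following are equivalent:*

*(a) $\mathbf C^++\mathrm{C7}$ is complete for $\mathcal K$;*

*(b) $\Psi$ is satisfiable on a member of $\mathcal K$;*

*(c) some member of $\mathcal K$ is dispersed and contains $\mathcal E$;*

*(d) some member of $\mathcal K$ is universal.*

*If only structures with countable domains are admitted, the chain condition can be dropped.*

**Proof:** We show in the appendix that every normal conditional space with a countable algebra can be represented in $\mathcal E$, and that one sentence can force a copy of $\mathcal E$ to be present. ∎

## 7 Discussion

FHK argued that plausibility and $\epsilon$-semantics give the natural first-order extension of the KLM properties, because they accommodate lotteries. Once WB is added, Theorem 5.1 gives a precise form to this view: for probabilistic frames, the ability to represent the two lotteries in $\Theta$ is equivalent to completeness. The corresponding question for Stalnaker's selection functions has a very different answer, since that first-order logic is not recursively axiomatizable [Kocurek, Walsh, and Weiss 2026].

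The restriction to countable vocabularies in the definition of universality is necessary for our criteria. Let $\Lambda$ say that uncountably many sentences $P_\alpha(c)$ are mutually exclusive, and let $\Gamma$ contain every $\Diamond P_\alpha(c)$. Every finite part has a model, so $\Gamma$ is consistent. However, there is no model on a frame with the countable chain condition.

We have not treated statistical conditionals, or plausibility measures that vary with the world. We also leave open a criterion for frames without the chain condition when uncountable domains are allowed.

## A Proofs

### Proof of Theorem 4.2

Soundness follows from the KLM properties and the fact that the truth of a conditional, or of an equation between variables, does not depend on the world.

For the converse, write $\vdash$ for provability in $\mathbf C^++\Lambda$, and let $\kappa=|\Phi|+\aleph_0$. There are four steps.

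**Step 1: derived principles.** The proof of Lemma 2.1 uses only the KLM properties, so it can be carried out with C1–C4, R1, and R2. This gives:

- **D1.** $\vdash N\mathit{true}$ and $\vdash N\varphi\wedge N\psi\Rightarrow N(\varphi\wedge\psi)$. If $\vdash\varphi\Rightarrow\psi$, then $\vdash N\varphi\Rightarrow N\psi$.
- **D2.** $\vdash N(\varphi\Leftrightarrow\varphi')\wedge N(\psi\Leftrightarrow\psi')\Rightarrow((\varphi\to\psi)\Leftrightarrow(\varphi'\to\psi'))$.

Next we have:

- **D3.** $\vdash y=z\Rightarrow(\varphi[x/y]\Leftrightarrow\varphi[x/z])$, provided that no variable is captured.

This is proved by induction on $\varphi$. The first-order cases are standard. For a conditional, apply D1 to the two induction hypotheses, and then use F6 and D2.

Call a formula *rigid* if it is built from conditionals and equations between variables using Boolean connectives and quantifiers.

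- **D4.** If $\rho$ is rigid, then $\vdash\rho\Rightarrow N\rho$ and $\vdash\neg\rho\Rightarrow N\neg\rho$.

Again we use induction. The base cases are C5, F6, and F7, and the Boolean cases follow from D1. Suppose that D4 holds for $\rho$. Then $\neg\rho$ provably implies $N\neg\rho$, and hence $N\neg\forall x\rho$. As $x$ is not free in the last formula, $\vdash\neg\forall x\rho\Rightarrow N\neg\forall x\rho$.

For the other half, the induction hypothesis and WB give $\vdash\forall x\rho\Rightarrow N\forall xN\rho$. Also, $N\rho\wedge\neg\rho$ provably implies $N\rho\wedge N\neg\rho$, and hence $N\mathit{false}$. Therefore

$$\vdash(\neg N\mathit{false}\wedge\forall xN\rho)\Rightarrow\forall x\rho.$$

The formula $N\neg N\mathit{false}$ is provable, since it follows from $\neg N\mathit{false}$ by C5 and from $N\mathit{false}$ by D1. Thus D1 gives $\vdash N\forall xN\rho\Rightarrow N\forall x\rho$, as required.

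**Step 2: translation to first-order logic.** For each conditional $\chi$, with free variables $\bar x$, introduce a predicate symbol $R_\chi$. Let $L$ be the vocabulary of these symbols. Let $\varphi^*$ be the result of replacing each outermost conditional $\chi$ in $\varphi$ by $R_\chi(\bar x)$. Put

$$\Sigma=\{\theta^*:\theta\text{ is a sentence and }\vdash\theta\}.$$

We claim that, for every consistent set $\Gamma$ of sentences, $\Sigma\cup\Gamma^*$ has a first-order model of size at most $\kappa$.

Add $\kappa$ new variables, called parameters. This is conservative, since the finitely many new variables in a derivation can be renamed. The usual Henkin argument, which needs only generalization and instantiation by variables, extends $\Gamma$ to a maximal consistent set $\Delta$ with parameters as witnesses. Here $\Delta$ consists of formulas whose free variables are parameters and whose bound variables are not.

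Take as universe the parameters modulo the equations in $\Delta$. Interpret $\Phi$ in the usual way. This is possible because all of first-order logic with equality is available for $\to$-free formulas; in particular, $\exists z\,(z=f(\bar p))$ has a witness. Let $R_\chi$ hold of $\bar p$ iff $\chi(\bar p)\in\Delta$, which is well defined by D3. By induction, $\varphi^*$ holds of $\bar p$ iff $\varphi(\bar p)\in\Delta$. This proves the claim.

Applying the claim to the negation of a universal closure, we also get

$$\Sigma\models\theta^*\quad\text{implies}\quad\vdash\theta.\tag{4}$$

**Step 3: constructing the worlds.** For a model $M$ of $\Sigma$, let $\mathrm{Diag}(M|L)$ be the elementary diagram of its $L$-reduct. Call $\varphi(\bar a)$ *possible in $M$* if $(\Diamond\varphi)^*$ holds of $\bar a$. We claim that in this case

$$\Sigma\cup\{\varphi^*(\bar a)\}\cup\mathrm{Diag}(M|L)\tag{5}$$

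is consistent.

If it is not, compactness gives an $L$-formula $\alpha(\bar x)$, true of $\bar a$ in $M$, with $\Sigma\models\alpha\Rightarrow\neg\varphi^*$. Every $L$-formula is logically equivalent to $\rho^*$ for a rigid $\rho$. Indeed, if $\bar u$ lists the free variables of $\chi$ and $\bar z$ is fresh, then $R_\chi(\bar y)$ is equivalent to

$$\exists\bar z\,\bigl(\bar z=\bar y\wedge\exists\bar u\,(\bar u=\bar z\wedge R_\chi(\bar u))\bigr).$$

Choose such a $\rho$ for $\alpha$. By (4), $\vdash\rho\Rightarrow\neg\varphi$. By D1 and D4, $\vdash\rho\Rightarrow N\neg\varphi$. Hence $(N\neg\varphi)^*$ holds of $\bar a$ in $M$, a contradiction.

We now use an elementary chain, as in the construction of resplendent models [Barwise and Schlipf 1976]. Robinson's joint consistency theorem says that two consistent theories have a consistent union if they contain the same complete theory in their common vocabulary [Chang and Keisler 1990].

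Start with $M_0\models\Sigma\cup\Gamma^*$ of size at most $\kappa$. Given $M_j$, take a fresh copy of $\Phi$ for each $\varphi(\bar a)$ possible in $M_j$, and write the theory (5) for $M_j$ using that copy. Any two of these theories, and the full elementary diagram of $M_j$, share only $L$ and the names of elements of $M_j$. All of them contain the complete theory $\mathrm{Diag}(M_j|L)$. By repeated use of Robinson's theorem and by compactness, their union has a model $M_{j+1}$ of size at most $\kappa$. It is an elementary extension of $M_j$, expanded by the new copies of $\Phi$.

Let $D$ be the universe of the union of the chain. Let $U$ have one element for each copy of $\Phi$, including an element $u_0$ for the original. Each $u\in U$ determines a model of $\Sigma$ on $D$, and these models all have the same $L$-reduct. The model at $u_0$ satisfies $\Gamma^*$. If $(\Diamond\varphi)^*$ holds of $\bar a$, then $\varphi(\bar a)$ was possible at some stage, so $\varphi^*$ holds of $\bar a$ at some $u$.

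**Step 4: the conditional relation.** Let $[\varphi]_v$ be the set of $u\in U$ at which $\varphi^*$ holds under $v$. By D3, free variables can be renamed, along with the valuation, without changing truth values. Thus any finitely many of these sets can be written using a common valuation, and the sets form an algebra $\mathcal A$ of size at most $\kappa$.

Put $[\varphi]_v\to[\psi]_v$ iff $(\varphi\to\psi)^*$ holds under $v$. If $[\varphi]_v=[\varphi']_v$, then no world satisfies $\neg(\varphi\Leftrightarrow\varphi')^*$, so $(N(\varphi\Leftrightarrow\varphi'))^*$ holds by Step 3. The same applies to $\psi$. Hence the relation is well defined by D2. It satisfies the KLM properties by C1–C4 and R2.

Let $\pi(u)$ be the interpretation of the copy of $\Phi$ belonging to $u$. An immediate induction gives $[\![\varphi]\!]_v=[\varphi]_v$. Thus $\Lambda$ holds everywhere and $\Gamma$ holds at $u_0$. ∎

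### Reductions and linearizations

The remaining proofs share two lemmas. By a *source* we mean a normal conditional space $(U,\mathcal A,\to)$ with $\mathcal A$ countable, together with a point $u_0\in U$. A *reduction* of a frame $(W,\mathcal F,\to)$ to this source is a map $f:W\longrightarrow U$, with $u_0$ in its range, such that for all $A,B\in\mathcal A$ we have $f^{-1}A\in\mathcal F$ and

$$A\to B\quad\text{iff}\quad f^{-1}A\to f^{-1}B.$$

**Lemma A.1:** *A frame that has a reduction to every source is universal.*

**Proof:** Theorem 4.2, with C7 added to $\Lambda$, gives a structure with a countable domain on a source, with $\Gamma$ true at $u_0$. Keep its domain and give $w\in W$ the interpretation $\pi(f(w))$. By induction, a formula holds at $w$ under $v$ iff it holds at $f(w)$ under $v$. ∎

Let $\mathcal B$ be a finite subalgebra of $\mathcal A$. An atom $a\subseteq R$ of $\mathcal B$ is *typical in $R$* if $R\not\to U\setminus a$. A *linearization* of $\mathcal B$ is a listing $a_1,\ldots,a_m$ of its non-null atoms in which each $a_l$ is typical in $a_l\cup\cdots\cup a_m$. If $\mathcal B\subseteq\mathcal B'$, a linearization of $\mathcal B'$ *induces* a listing of the non-null atoms of $\mathcal B$, in the order in which they are first met.

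Part (a) of the next lemma is a version of the known decomposition into ranked or linear orders [Edelman and Jamison 1985; Lehmann and Magidor 1992].

**Lemma A.2:** *Let $\mathcal B\subseteq\mathcal B'$ be finite subalgebras of $\mathcal A$.*

*(a) $\mathcal B$ has a linearization. For $A,B\in\mathcal B$ with $A$ non-null, $A\to B$ iff, in every linearization, the first atom contained in $A$ is contained in $B$.*

*(b) The listings induced by linearizations of $\mathcal B'$ are exactly the linearizations of $\mathcal B$.*

**Proof:** By Lemma 2.1 we may disregard null atoms. We use two observations about a finite subalgebra.

(i) *If $a\subseteq A\subseteq R$ and $a$ is typical in $R$, then it is typical in $A$.* Otherwise $A\to U\setminus a$ and $R\setminus A\to U\setminus a$, and OR gives a contradiction.

(ii) *If $C\subseteq A\subseteq R$ and $A\not\to U\setminus C$, then some atom in $R\setminus A$ or in $C$ is typical in $R$.* Otherwise AND gives $R\to A$ and $R\to U\setminus C$, and CM gives a contradiction.

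Taking $C=A=R$ in (ii), we see that every non-null set has a typical atom. Hence we can list atoms one at a time, each typical in the union of those not previously listed, and any such partial list can be completed.

For (a), the first atom of $A$ in a linearization is typical in $A$ by (i). If $A\to B$, it must therefore lie in $B$. If $A\not\to B$, use (ii) with $C=A\setminus B$. List atoms outside $A$ for as long as possible. An atom of $C$ is then available. List it, and complete the list.

For (b), let $a_1,\ldots,a_m$ be a linearization of $\mathcal B$, and put $R_l=a_l\cup\cdots\cup a_m$. We list atoms of $\mathcal B'$ in stages. At stage $l$, nothing in $R_l$ has been listed. List atoms outside $R_l$ for as long as possible, and then an atom inside $a_l$. This is available by (ii), with $A=R_l$ and $C=a_l$. After stage $m$, complete the list. It induces $a_1,\ldots,a_m$.

Conversely, suppose that a linearization of $\mathcal B'$ induces $a_1,\ldots,a_m$. Its first atom inside $a_l$ is typical in $R_l$ by (i). Hence $R_l\not\to U\setminus a_l$ by RW. ∎

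For each source, fix finite subalgebras $\{\emptyset,U\}=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ with union $\mathcal A$, and a point $p(a)$ in each of their atoms $a$. A *task* is a number $k$ together with a linearization of $\mathcal A_k$. Each $k$ has at least one task and only finitely many. Number the tasks $1,2,\ldots$ in order of $k$, and write $k_i$ for the number belonging to task $i$.

### Proof of Theorem 5.1

Depth provides inequalities that hold for large $n$, on sets that may be spread over all of $W$. The next lemma makes them hold for every $n$, on sets confined to one null region. We use notation such as $V_{>l}$ for $\bigcup_{l'>l}V_{l'}$.

**Lemma A.3:** *In a deep probabilistic frame, let $Z_0\subseteq Z_1\subseteq\cdots$ be null sets with union $W$. For all $m,i\ge1$ and $j\ge0$, there are $j'>j$, a partition of $Z_{j'}\setminus Z_j$ into measurable sets $V_1,\ldots,V_m$, and an index $n^*$ such that*

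*(a) $\Pr_n(V_{>l})\le\Pr_n(V_l)/r_i(n)$ for all $l$ and all $n$;*

*(b) $\Pr_{n^*}(Z_j)=0$, $\Pr_{n^*}(V_m)>0$, and $\Pr_{n^*}(W\setminus Z_{j'})\le\Pr_{n^*}(V_m)/4$.*

**Proof:** Take $X_1,\ldots,X_m$ as in the definition of depth. For large $n$ we have $\Pr_n(X_{l+1})\le\Pr_n(X_l)/(r_{i+2}(n)-1)$. Summing a geometric series, and using $r_{i+2}-2\ge2r_i$, we find $n_0$ such that

$$\Pr\nolimits_n(X_{>l})\le\frac{\Pr_n(X_l)}{2r_i(n)}\qquad\text{for all } l \text{ and all } n\ge n_0.\tag{6}$$

We first remove the exceptional indices. Put $j_0=j$, and choose $j_1<\cdots<j_m$ as follows. Given $j_{l-1}$, the set

$$O_l=\{n:n<n_0\text{ or }\Pr\nolimits_n(Z_{j_{l-1}})>0\}$$

is finite. Choose $j_l>j_{l-1}$ so large that $G_l=X_{\ge l}\cap(Z_{j_l}\setminus Z_{j_{l-1}})$ satisfies

$$\Pr\nolimits_n(X_{\ge l}\setminus Z_{j_l})\le\frac{\Pr_n(G_l)}{2r_i(n)}\qquad\text{for all } n\in O_l.\tag{7}$$

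This is possible by countable additivity. As $j_l$ grows, the left side tends to 0 and $\Pr_n(G_l)$ tends to $\Pr_n(X_{\ge l}\setminus Z_{j_{l-1}})$. If that limit is 0, both sides are 0 throughout.

Put $Y_l=G_l\cup(X_l\setminus Z_{j_l})$. Then

$$X_l\setminus Z_{j_{l-1}}\subseteq Y_l\qquad\text{and}\qquad Y_{>l}\subseteq X_{>l}\setminus Z_{j_l}.$$

The sets $Y_l$ are pairwise disjoint and miss $Z_j$, and $Y_m$ is non-null. Moreover,

$$\Pr\nolimits_n(Y_{>l})\le\frac{\Pr_n(Y_l)}{2r_i(n)}\qquad\text{for all } l \text{ and all } n.\tag{8}$$

For $n\in O_l$ this follows from (7). For $n\notin O_l$ it follows from (6), since then $\Pr_n(Y_l)\ge\Pr_n(X_l)$.

We next cut these sets down, working from the last to the first. As $Y_m$ is non-null, there is $n^*$ with $\Pr_{n^*}(Z_j)=0$ and $\Pr_{n^*}(Y_m)>0$. We choose $q_m\le\cdots\le q_1$ and put $V_l=Y_l\cap Z_{q_l}$. Choose $q_m$ so that $\Pr_{n^*}(V_m)>0$. Given $q_{l+1}$, choose $q_l$ so that $\Pr_n(V_l)\ge\Pr_n(Y_l)/2$ for the finitely many $n$ with $\Pr_n(Z_{q_{l+1}})>0$. For these $n$, (a) follows from (8). For all other $n$, its left side is 0, because $V_{>l}\subseteq Z_{q_{l+1}}$.

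Finally, choose $j'>\max(j,q_1)$ large enough for (b), and add the unused part of $Z_{j'}\setminus Z_j$ to $V_1$. This preserves (a) and (b). ∎

We can now prove the theorem.

**(a) implies (b).** The calculation in the proof of Corollary 5.2 exhibits a model of $\Theta$. By soundness, $\neg\Theta$ is unprovable. By (a), it is not valid in $\mathcal K$.

**(b) implies (c).** Suppose that $\Theta$ holds in a structure with domain $D$. By (2), the pairwise disjoint sets $[\![e=d]\!]$, for $d\in D$, are non-null. The chain condition makes $D$ countable. By (1), the sets $[\![c=d]\!]$ are null, and they cover $W$. Thus the frame is dispersed.

Iterating (3) gives $d_1,d_2,\ldots$ such that the sets $X_l=[\![e=d_l]\!]$ satisfy $X_l\cup X_{l+1}\to X_l$ and $X_l\cap X_{l+1}=\emptyset$. Their plausibilities strictly decrease, so the $d_l$ are distinct and the $X_l$ are pairwise disjoint. Thus the frame is deep.

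**(c) implies (d).** By Lemma A.1, it suffices to construct a reduction $f$ to a given source. Choose increasing null sets $Z_j$ with union $W$ and with $Z_0\ne\emptyset$. Put $J_0=0$, and let $f=u_0$ on $Z_0$.

Suppose that task $i$ has linearization $a_1,\ldots,a_m$. Apply Lemma A.3 with these $m$ and $i$, and with $j=J_{i-1}$. Let $J_i$ be the resulting $j'$, let $n_i$ be $n^*$, and put $f=p(a_l)$ on $V_l$. Call $W_i=Z_{J_i}\setminus Z_{J_{i-1}}$ the region of task $i$. These regions and $Z_0$ partition $W$. As $f$ is constant on each of countably many measurable sets covering $W$, its preimages are measurable.

Let $A,B\in\mathcal A_k$, and suppose first that $A\to B$. For every task with $k_i\ge k$ and every $n$,

$$\Pr\nolimits_n(W_i\cap f^{-1}(A\setminus B))\le\Pr\nolimits_n(W_i\cap f^{-1}A)/r_i(n).\tag{9}$$

Indeed, if $A$ is null, both sets are empty. Otherwise the first atom $a_l$ in $A$ lies in $B$, by Lemma A.2. The set on the left is then contained in $V_{>l}$, and the set on the right contains $V_l$.

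Given $t$, choose $i_0\ge t$ with $k_{i_0}\ge k$. For all large $n$ we have $\Pr_n(Z_{J_{i_0}})=0$. Summing (9) over $i>i_0$ then gives

$$\Pr\nolimits_n(f^{-1}(A\setminus B))\le\Pr\nolimits_n(f^{-1}A)/r_t(n).$$

Hence $f^{-1}A\to f^{-1}B$.

Now suppose that $A\not\to B$. By Lemma A.2, there are infinitely many tasks $i$ with $k_i\ge k$ whose first atom $a_l$ in $A$ lies outside $B$. For such a task, $V_l\subseteq f^{-1}(A\setminus B)$, while

$$f^{-1}(A\cap B)\subseteq Z_{J_{i-1}}\cup V_{>l}\cup(W\setminus Z_{J_i}).$$

By Lemma A.3, $\Pr_{n_i}(V_l)\ge\Pr_{n_i}(V_m)>0$, and the set on the right has probability at most $\Pr_{n_i}(V_l)/2$. Thus $\Pr_{n_i}(f^{-1}B\mid f^{-1}A)\le1/3$. The indices $n_i$ tend to infinity, since $\Pr_{n_i}(Z_{J_{i-1}})=0$ and each fixed measure is positive on some $Z_j$. Hence $f^{-1}A\not\to f^{-1}B$.

**(d) implies (a).** Apply universality to the negation of an unprovable sentence. ∎

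### Proof of Theorem 5.5

Soundness holds because only $\emptyset$ is null in the density frame.

For completeness, note that T with $\varphi=\mathit{false}$ gives C7. It also gives WB, by the argument that Prior [1956] used for the Barcan formula in S5. Let $\rho=\forall xN\varphi$. By D1, $\Diamond\rho$ implies $\Diamond N\varphi$, which implies $N\varphi$ by C5. Generalization gives $\vdash\Diamond\rho\Rightarrow\rho$. By T and C5, $\vdash\rho\Rightarrow N\Diamond\rho$. Hence $\vdash\rho\Rightarrow N\rho$. (The derivation of D1 did not use WB.)

Apply Theorem 4.2 with the universal closures of the instances of T added to $\Lambda$. In the source constructed there, every member of $\mathcal A$ is defined by a formula, and T holds at every world. Hence only $\emptyset$ is null. As in Lemma A.1, it suffices to find a reduction of the density frame to this source.

Define the sequence $f(0),f(1),\ldots$ by starting with $u_0$ and appending one block for each task. Suppose that $q$ positions have been filled and task $i$ has linearization $a_1,\ldots,a_m$. Its block consists of runs of $p(a_1),\ldots,p(a_m)$, in this order, where the $l$th run has length $q(i+1)^{m-l}$. The runs after the $l$th have total length at most $1/i$ times its length.

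Let $A,B\in\mathcal A_k$. The case $A=\emptyset$ is trivial. Otherwise $A$ occurs in every block with $k_i\ge k$, so $f^{-1}A$ is infinite.

Suppose that $A\to B$. In any initial segment of a block with $k_i\ge k$, the number of entries in $A\setminus B$ is at most $1/i$ times the number in $A$. This is because the first run in $A$ lies in $B$ and is completed before any entry in $A\setminus B$ occurs. Any finitely many blocks contribute only a constant. Thus the relative density of $f^{-1}(A\setminus B)$ in $f^{-1}A$ is 0.

Suppose that $A\not\to B$. In infinitely many blocks, the first run in $A$ lies outside $B$. At the end of such a run, at least $q$ entries so far lie in $A\setminus B$, and at most $q$ lie in $A\cap B$. Thus $f^{-1}A\not\to f^{-1}B$. ∎

### Proof of Theorem 6.1

**Lemma A.4:** *For every source, there is a Boolean homomorphism $h:\mathcal A\longrightarrow\mathcal E$ such that $A\to B$ iff $h(A)\to h(B)$.*

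**Proof:** We choose lengths $\ell_0<\ell_1<\cdots$ and label the $\ell_j$-cells by non-null atoms of $\mathcal A_j$, subject to three conditions.

1. The label of an $\ell_{j+1}$-cell is contained in the label of the $\ell_j$-cell containing it.
2. At stage $j$, each column is assigned a linearization of $\mathcal A_j$, and every linearization is assigned to some column.
3. In a column assigned $a_1,\ldots,a_m$, the levels are divided into $m$ consecutive nonempty intervals. On each level of the $l$th interval, the set of labels is exactly $\{a_1,\ldots,a_l\}$.

Begin with $\ell_0=0$ and the label $U$. Given stage $j$, let $\ell_{j+1}=\ell_j+q$, where $q\ge1$ and $2^q$ bounds both the number of atoms and the number of linearizations of $\mathcal A_{j+1}$.

An old column with linearization $a_1,\ldots,a_m$ splits into $2^q$ new columns. Assign to these the linearizations of $\mathcal A_{j+1}$ that induce $a_1,\ldots,a_m$, using each at least once. By Lemma A.2(b), this is possible and preserves condition 2.

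Consider a new column assigned $b_1,\ldots,b_{m'}$. The indices $s$ for which $b_1\cup\cdots\cup b_s$ meets exactly $a_1,\ldots,a_l$ form a nonempty interval $I_l$. The old $l$th interval now has at least $2^q$ levels. Divide it into consecutive nonempty intervals, one for each $s\in I_l$.

On a level belonging to $s$, each old cell with label $a$ contributes $2^q$ new cells. Label them with those of $b_1,\ldots,b_s$ that lie in $a$, using each at least once. There is such an atom because $a\in\{a_1,\ldots,a_l\}$. Every one of $a_1,\ldots,a_l$ occurred on the old level, so the new level has exactly the labels $b_1,\ldots,b_s$. This preserves conditions 1 and 3.

For $A\in\mathcal A_j$, let $h(A)$ be the union of the $\ell_j$-cells whose labels lie in $A$. By condition 1, this is a well-defined Boolean homomorphism. It sends null sets to $\emptyset$, so the claim holds for null $A$.

Let $A,B\in\mathcal A_j$ with $A$ non-null. In a column whose first atom in $A$ is $a_l$, the least level occupied by $h(A)$ is the first level of the $l$th interval. On that level, $h(A)$ consists of the cells labelled $a_l$. The claim now follows from condition 2 and Lemma A.2(a). ∎

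We next define $\Psi$. Enumerate $\mathcal E$ effectively and without repetition as $E_0,E_1,\ldots$. The relations

$$E_i=\Omega\setminus E_j,\qquad E_i=E_j\cap E_k,\qquad E_i\to E_j$$

are decidable. Robinson's arithmetic $Q$ is finitely axiomatized, and for each decidable relation there is a formula that, in every model of $Q$, holds of exactly those tuples of numerals that are in the relation [Tarski, Mostowski, and Robinson 1953]. Choose such formulas $\mathit{Cmp}$, $\mathit{Int}$, and $\mathit{Cond}$ for the three relations.

Write $Q$ and these formulas using predicate symbols for the graphs of the arithmetic operations, with axioms saying that they are graphs of functions. Then replace each atomic formula $R(\bar x)$ other than an equation by $NR(\bar x)$. The resulting relations do not depend on the world.

Let $\Psi$ be the conjunction of this version of $Q$, the sentences (1) and (2), and the universal closures of

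$$\mathit{Cmp}(x,y)\Rightarrow N(P(x)\Leftrightarrow\neg P(y)),\tag{10}$$

$$\mathit{Int}(x,y,z)\Rightarrow N(P(x)\Leftrightarrow(P(y)\wedge P(z))),\tag{11}$$

$$\mathit{Cond}(x,y)\Leftrightarrow(P(x)\to P(y)).\tag{12}$$

**(a) implies (b).** It suffices to exhibit a model of $\Psi$. The proof of Theorem 5.1 gives a reduction $f$ of the coin frame to $(\Omega,\mathcal E,\to)$, with any distinguished point. Take domain $\mathbb N$, with standard arithmetic at every world, and with $c$ and $e$ as in Corollary 5.2. Let $P(i)$ hold at $w$ iff $f(w)\in E_i$. This structure satisfies $\Psi$.

**(b) implies (c).** As before, (2) and the chain condition make the domain countable, and (1) then makes the frame dispersed. This is the only use of the chain condition, which justifies the last sentence of the theorem.

The domain carries a model of $Q$ that is the same at all worlds. Let $X_i$ be the set of worlds where $P$ holds of its $i$th numeral. The algebra $\mathcal E$ is freely generated by the sets specifying that one given bit is 1. Hence there is a Boolean homomorphism $H:\mathcal E\longrightarrow\mathcal F$ with $H(E_i)=X_i$ whenever $E_i$ is one of these generators. By (10), (11), and induction on Boolean expressions, $H(E_i)$ and $X_i$ differ by a null set for every $i$. By (12) and Lemma 2.1, $E_i\to E_j$ iff $H(E_i)\to H(E_j)$.

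**(c) implies (d).** Let $H$ witness that the frame contains $\mathcal E$. Given a source, take $h$ from Lemma A.4 and put $g=H\circ h$. Choose increasing null sets $Z_j$ with union $W$ and with $Z_0\ne\emptyset$. Let $f=u_0$ on $Z_0$. For $j\ge1$ and $w\in Z_j\setminus Z_{j-1}$, let $f(w)=p(a)$, where $a$ is the unique atom of $\mathcal A_j$ with $w\in g(a)$.

Preimages under $f$ are countable unions of measurable sets. For $A\in\mathcal A_j$, the sets $f^{-1}A$ and $g(A)$ agree outside $Z_j$. By Lemma 2.1, $f$ is a reduction. By Lemma A.1, the frame is universal.

**(d) implies (a).** This is as in Theorem 5.1. ∎
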